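# Strong stationarity and a maximum principle for distributed-boundary optimal controls of $p$-Laplace type double obstacle problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study simultaneous distributed and Neumann boundary control of a double obstacle problem with a nonhomogeneous operator of $p$-Laplace type, $1<p<\infty$, and a convex friction term. The obstacles are bounded, and the controls are unconstrained and carry an $L^r$ cost. The cost also tracks the state and, if $p\le2$, may track its gradient against a bounded datum. The control-to-state map need not be Lipschitz, even at an optimal control. First, we characterize first-order optimality by an inequality for second-order difference quotients of the energy. Then we show that optimality regularizes the controls. For homogeneous operators, without friction or gradient tracking, both controls obey an explicit pointwise bound which does not depend on the dimension, the domain or the regularity of the obstacles. Finally, if $r\le p/(p-1)$ or friction is absent, and if the data are smooth enough in the interior and the obstacles do not touch there, we prove that every local solution has a $C^1$ state and satisfies a strong stationarity system of Mignot-Puel type. Its quasi-everywhere conditions hold off the critical set of the state. For degenerate operators, the adjoint equation holds across that set.

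**Keywords** Simultaneous optimal control · Double obstacle problem · $p$-Laplacian · Strong stationarity · Maximum principle

**Mathematics Subject Classification** 49K20 · 49J40 · 49N60 · 35J92 · 90C33

## 1 Introduction

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain. Its boundary $\Gamma$ is the disjoint union of measurable sets $\Gamma_1,\Gamma_2,\Gamma_3$, where $\Gamma_1$ has positive measure and the other two may be empty. Fix $1<p,r<\infty$, with conjugate exponents $p',r'$. The state is governed by the following complementarity system.

**Problem 1** *Find $u$ and $\mu$ such that, with $Z=-\operatorname{div}a(x,\nabla u)+g(x,u)-f+\mu$,*

$$u_*\le u\le u^*,\quad \mu\ge0,\quad Z\ge0,\quad \mu(u-u^*)=Z(u-u_*)=0\quad\text{in }\Omega,\tag{1.1}$$

$$u=0\ \text{ on }\Gamma_1,\qquad -\frac{\partial u}{\partial\nu_a}=b\ \text{ on }\Gamma_2,\qquad -\frac{\partial u}{\partial\nu_a}\in\partial\phi(x,u)\ \text{ on }\Gamma_3.\tag{1.2}$$

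Here $a$ has $p$-growth, $\partial/\partial\nu_a$ is the conormal derivative, and $\phi(x,\cdot)$ is convex. The pair $(f,b)$ is chosen to minimize

$$J(u)+\frac1r\int_\Omega|f|^r\,dx+\frac1r\int_{\Gamma_2}|b|^r\,d\Gamma,\qquad J(u)=\int_{\Omega\cup\Gamma_2}\ell(x,u)\,dm+\frac\alpha p\int_\Omega|\nabla u-z|^p\,dx,\tag{1.3}$$

where $m$ is Lebesgue measure on $\Omega$ and surface measure on $\Gamma_2$.

Cen-Haddad-Nguyen-Zeng [4] introduced this control problem with $r=p'$. Building on Duan-Wang-Zhou [11], they removed the restrictions that $a$ be strongly monotone and that $p>N$, and treated the existence of optimal controls and their approximation by a power penalty. Their work leaves open which conditions an optimal control satisfies and how regular it is.

For linear operators, the first question was answered by Mignot [15] and Mignot-Puel [16]. Their *strong stationarity* system places the adjoint state in the critical cone and its multiplier in the dual cone. It is stronger than the systems usually obtained by smoothing, as in Barbu [1]. Wachsmuth [20] extended it to certain control constraints, and it underlies the second-order theory of Christof-Wachsmuth [6]. De los Reyes-Meyer [8] treated inequalities of the second kind under structural assumptions on the solution. These results rest on directional differentiability of the control-to-state map.

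For the $p$-Laplacian with $p>2$, this map scales like $t^{1/(p-1)}$ at the origin, so that route is closed. Casas-Fernández [2,3] obtained optimality conditions for quasilinear equations without obstacles, using regularization when the operator is not regular at the origin. Ye-Chan-Leung-Chen [21] derived an incomplete system for a quasilinear problem in which the obstacles are the controls. We know of no earlier strong stationarity theorem for (1.3) with degenerate or singular operators and variable obstacles. A further difficulty is that an $L^r$ control need not produce a $C^1$ state, so there may be no open set on which to linearize.

This paper has three main results. In all of them the obstacles and $z$ are bounded, and $\alpha=0$ if $p>2$.

The first, Theorem 8, is a necessary and sufficient condition for first-order optimality. It requires no differentiability of the control-to-state map, of $g$ or of $\phi$.

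The second concerns regularity. Suppose that $a$ is homogeneous, $\Gamma_3=\emptyset$ and $\alpha=0$. Then every locally optimal control is bounded (Theorem 11). If also $g=0$ and $r=p'$, the bound reads

$$\frac1{p'}\max\{\|f\|_\infty,\|b\|_\infty\}^{p'}\le\|\ell_s(\cdot,u)\|_\infty\ \operatorname*{osc}_\Omega u.\tag{1.4}$$

It holds for measurable obstacles and coefficients. For $p=2$, its constant cannot be lowered uniformly in $N$. Theorem 14 gives higher integrability for nonhomogeneous operators and for problems with friction.

The third, Theorem 16, is strong stationarity for every $1<p<\infty$. It assumes the interior conditions $H(1)$ on the data, and, for degenerate operators with friction, $r\le p'$. Nothing is assumed about the contact set, the critical set or strict complementarity.

We use the resolvent parametrization of Minty [17]. Second-order difference quotients are a standard tool of sensitivity analysis, see Do [10], Rockafellar-Zagrodny [18] and Christof-Wachsmuth [5]. Unlike in differentiability theorems, they need not converge here. The auxiliary function behind (1.4) is a nonlinear relative of the one used by Dunninger [12] for fourth-order equations. The idea that a signed source compensates for degeneracy of the linearized $p$-Laplacian appears in Damascelli-Sciunzi [7]. In our problem, optimality supplies the sign.

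Section 2 fixes the setting. Sections 3, 4 and 5 prove the three results in turn.

## 2 Mathematical prerequisites

We write $s^\pm=\max\{\pm s,0\}$, and $\approx$ denotes two-sided bounds with structural constants. Let $\vartheta\in C^1(0,\infty)$ satisfy

$$0<a_1\le\frac{t\vartheta'(t)}{\vartheta(t)}\le a_2,\qquad a_3t^{p-1}\le\vartheta(t)\le a_4(1+t^{p-1}),\qquad a_3>0.\tag{2.1}$$

Put $\kappa(t)=\vartheta(t)/t$, and assume that $\kappa_0=\lim_{t\to0}\kappa(t)$ exists in $[0,\infty]$. The operator is called *degenerate* if $\kappa_0=0$, which forces $p>2$. From (2.1),

$$\kappa_0<\infty\ \Rightarrow\ p\ge2\ \text{ and }\ \kappa(t)\le C(1+t)^{p-2},\qquad \kappa_0>0\ \Rightarrow\ \kappa(t)^{-1}\le C(1+t).\tag{2.2}$$

All data are measurable in $x$, and the following hypotheses hold throughout.

$\underline{H(a)}$: $a=\nabla_\xi G$, where $G(x,\cdot)\in C^1(\mathbb R^N)\cap C^2(\mathbb R^N\setminus\{0\})$, $G(x,0)=0$, $a(x,0)=0$, and
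$$\kappa(|\xi|)I\le\nabla_\xi a(x,\xi)\le a_5\kappa(|\xi|)I\quad\text{for }\xi\ne0.$$

$\underline{H(0)}$: $-U\le u_*\le0\le u^*\le U$ for a constant $U>0$.

$\underline{H(g)}$: $g(x,\cdot)$ is continuous and nondecreasing, and $g$ is bounded on $\Omega\times[-U,U]$.

$\underline{H(\phi)}$: $\phi(x,\cdot)$ is convex and $c_\phi$-Lipschitz on $[-U,U]$, and $\phi(\cdot,0)\in L^1(\Gamma_3)$.

$\underline{H(J)}$: $\ell(x,\cdot)\in C^1$, $\ell(\cdot,0)\in L^1(m)$, and $\ell_s$ is bounded for $|s|\le U$. Moreover, $z\in L^\infty(\Omega;\mathbb R^N)$, $\alpha\ge0$, and $\alpha=0$ if $p>2$.

Hypothesis $H(a)$ covers the operators of [4] for which $\kappa_0$ exists, including the $p$-Laplacian and the $(p,q)$-Laplacian.

Set
$$V=\{v\in W^{1,p}(\Omega): v=0\text{ on }\Gamma_1\},\qquad K=\{v\in V:u_*\le v\le u^*\text{ a.e.}\}.$$
Let $X=L^{r'}(m)$ and $X^*=L^r(m)$, with pairing $(\cdot,\cdot)$. Functions in $V$ are defined on $\Gamma_2$ by their traces, and we put $g=0$ on $\Gamma_2$. We merge the controls into a single $F\in X^*$, equal to $f$ in $\Omega$ and to $-b$ on $\Gamma_2$. The weak form of Problem 1 is as follows.

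**Problem 2** *Find $u\in K$ such that, for all $v\in K$,*

$$\int_\Omega a(x,\nabla u)\cdot\nabla(v-u)\,dx+\int_{\Gamma_3}\big(\phi(x,v)-\phi(x,u)\big)\,d\Gamma\ge(F-g(\cdot,u),v-u).\tag{2.3}$$

The next estimates are standard, compare Diening-Ettwein [9].

**Lemma 3** *Let $\rho=|\xi|+|\eta|>0$ and $M(x,\xi,\eta)=\int_0^1\nabla_\xi a(x,\xi+s(\eta-\xi))\,ds$. This matrix is symmetric, and*

$$a(x,\eta)-a(x,\xi)=M(x,\xi,\eta)(\eta-\xi),\qquad M(x,\xi,\eta)\approx\kappa(\rho)I,$$

$$G(x,\eta)-G(x,\xi)-a(x,\xi)\cdot(\eta-\xi)\approx\kappa(\rho)|\eta-\xi|^2.$$

*In particular, $|a(x,\xi)|\le C\vartheta(|\xi|)$ and $a(x,\xi)\cdot\xi\approx G(x,\xi)\approx|\xi|\vartheta(|\xi|)$.*

***Proof*** Let $s_0$ minimize $\tau(s)=|\xi+s(\eta-\xi)|/\rho$ on $[0,1]$. Distinguishing whether or not $|\eta-\xi|\le\rho/4$, we find $|s-s_0|/4\le\tau(s)\le1$. By (2.1), $\tau^{a_2-1}\le\kappa(\tau\rho)/\kappa(\rho)\le\tau^{a_1-1}$. Integrate in $s$ with the weights $1$ and $1-s$. □

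Define $\mathcal E=+\infty$ on $X\setminus K$ and, for $v\in K$,

$$\mathcal E(v)=\int_\Omega\Big(G(x,\nabla v)+\int_0^vg(x,s)\,ds\Big)dx+\int_{\Gamma_3}\phi(x,v)\,d\Gamma.$$

**Lemma 4** *The functional $\mathcal E$ is convex and lower semicontinuous on $X$. Problem 2 has a unique solution $u=S(F)$, characterized by $F\in\partial\mathcal E(u)$. If $F_n\rightharpoonup F$ in $X^*$, then $S(F_n)\to S(F)$ in $V$.*

***Proof*** Sublevel sets of $\mathcal E$ are bounded and weakly closed in $V$. As $K$ is bounded in $L^\infty$, they are compact in $X$. Inequality (2.3) says that $u$ minimizes the strictly convex functional $\mathcal E-(F,\cdot)$. This proves the first two assertions.

The states $u_n=S(F_n)$ lie in one sublevel set. Hence
$$\int_\Omega\big(a(x,\nabla u_n)-a(x,\nabla u)\big)\cdot\nabla(u_n-u)\,dx\le(F_n-F,u_n-u)\to0.$$
Lemma 3 and $\kappa(t)\ge a_3t^{p-2}$ give the convergence, with Hölder's inequality when $p<2$. □

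**Problem 5** *Minimize $J(S(F))+\frac1r\|F\|_{X^*}^r$ over $F\in X^*$.*

A global solution exists by Lemma 4. Local solutions are understood in the norm of $X^*$.

## 3 An exact first-order condition

From now on, $F$ is a fixed control, and

$$u=S(F),\qquad\sigma=a(x,\nabla u),\qquad h=\ell_s(x,u),\qquad w=-|F|^{r-2}F\in X.$$

Thus $F=-|w|^{r'-2}w$. The function $w$ will be the adjoint state. Let $Y=X$ if $p>2$, and $Y=X\cap V$ if $p\le2$. This space is reflexive, so a sequence which is bounded in $Y$ and converges in $X$ converges weakly in $Y$. Define $J'\in Y^*$ by

$$\langle J',v\rangle=(h,v)+\alpha\int_\Omega|\nabla u-z|^{p-2}(\nabla u-z)\cdot\nabla v\,dx.$$

For $t>0$, consider the convex functional

$$Q_t(v)=t^{-2}\big[\mathcal E(u+tv)-\mathcal E(u)-t(F,v)\big].$$

Then $\pi\in\partial Q_t(\delta)$ if and only if $u+t\delta=S(F+t\pi)$. For $u+tv\in K$ we have

$$Q_t(v)=\int_\Omega\Phi_t(x,\nabla v)\,dx+\frac1{t^2}\int_\Omega\int_0^{tv}\big(g(x,u+s)-g(x,u)\big)\,ds\,dx+R_t(v),\tag{3.1}$$

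where

$$\Phi_t(x,\eta)=t^{-2}\big[G(x,\nabla u+t\eta)-G(x,\nabla u)-t\sigma\cdot\eta\big]\approx\kappa(|\nabla u|+t|\eta|)\,|\eta|^2\tag{3.2}$$

and $t^2R_t(v)$ is the left side minus the right side of (2.3), tested with $u+tv$. All three terms of (3.1) are nonnegative. If $p\le2$ and $t\le1$, then $\Phi_t(x,\eta)\ge c(|\eta|^p-|\nabla u|^p)$. Hence, for every $p$,

$$\|v\|_Y\le C\big(1+\|v\|_X+Q_t(v)^{1/p}\big)\qquad(0<t\le1).\tag{3.3}$$

**Definition 6** The control $F$ is *stationary* if
$$\limsup_{n\to\infty}\big[(\pi_n,w)-\langle J',\delta_n\rangle\big]\le0$$
whenever $t_n\to0^+$, $(\delta_n,\pi_n)$ is bounded in $X\times X^*$, and $u+t_n\delta_n=S(F+t_n\pi_n)$.

This says that the cost has no first-order descent along the graph of $S$.

**Lemma 7** *Every local solution of Problem 5 is stationary.*

***Proof*** For sequences as above, $Q_{t_n}(\delta_n)\le(\pi_n,\delta_n)$, so $\delta_n$ is bounded in $Y$. By dominated convergence, $\ell_s(\cdot,u+st_n\delta_n)\to h$ in $X^*$, uniformly in $s\in[0,1]$. The other terms of (1.3) are Fréchet differentiable on $V$ and $X^*$. The increment of the cost is therefore $t_n[\langle J',\delta_n\rangle-(\pi_n,w)]+o(t_n)$, and it is nonnegative for large $n$. □

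We now construct many such sequences. Given $y\in X$ and $k,t>0$, let $\delta$ attain the minimum in

$$e_{k,t}(y)=\min_{\delta\in X}\Big\{Q_t(\delta)+\frac k{r'}\|y-\delta\|_X^{r'}\Big\},$$

and put $\pi=k|y-\delta|^{r'-2}(y-\delta)$. We call $(\delta,\pi)$ the *resolvent pair* of $(y,k,t)$. The function $e_{k,t}$ is finite and convex, and $\pi\in\partial Q_t(\delta)\cap\partial e_{k,t}(y)$. Comparison with $\delta=0$ gives

$$\|\delta\|_X\le2\|y\|_X,\qquad\|\pi\|_{X^*}\le k\|y\|_X^{r'-1}.\tag{3.4}$$

These bounds do not depend on $t$. They replace the Lipschitz continuity of $S$.

**Theorem 8** *The control $F$ is stationary if and only if $w\in Y$ and the following holds. Whenever $t_n\to0^+$ and both $\|v_n\|_X$ and $Q_{t_n}(v_n)$ are bounded, there exist $y_n$ such that $y_n-v_n\to w$ in $X$ and*

$$\limsup_{n\to\infty}\big[Q_{t_n}(y_n)-Q_{t_n}(v_n)-\langle J',v_n\rangle\big]\le\tfrac12\langle J',w\rangle.\tag{3.5}$$

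***Proof*** Let $F$ be stationary. For $s\in[0,1]$, let $(\delta_n(s),\pi_n(s))$ be the resolvent pair of $(v_n+sw,k,t_n)$. For fixed $k$, stationarity and (3.4) give

$$\varepsilon_n(k):=\sup_{0\le s\le1}\big[(\pi_n(s),w)-\langle J',\delta_n(s)\rangle\big]^+\to0.$$

Choose $k=k_n\to\infty$ so slowly that $\varepsilon_n(k_n)\to0$, and put $e_n(s)=e_{k_n,t_n}(v_n+sw)$. Then $e_n(0)\le Q_{t_n}(v_n)$. By (3.3) and (3.4), for large $n$ and a.e. $s$,

$$e_n'(s)=(\pi_n(s),w)\le\langle J',\delta_n(s)\rangle+\varepsilon_n(k_n)\le C(1+e_n(s)).$$

Gronwall's inequality bounds $e_n$ uniformly. As $k_n\to\infty$, it follows that $\delta_n(s)-v_n\to sw$ in $X$, uniformly in $s$. These differences are bounded in $Y$ by (3.3). Hence $w\in Y$ and, uniformly in $s$,
$$e_n'(s)\le\langle J',v_n\rangle+s\langle J',w\rangle+o(1).$$
Integrating over $[0,1]$ gives (3.5) with $y_n=\delta_n(1)$.

Conversely, take $t_n,\delta_n,\pi_n$ as in Definition 6, and fix $s>0$. Since $Q_{st}(v/s)=s^{-2}Q_t(v)$, we may apply (3.5) to $st_n$ and $v_n=\delta_n/s$. With the subgradient inequality, this gives

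$$s(\pi_n,w)+o(1)\le Q_{t_n}(sy_n)-Q_{t_n}(\delta_n)\le s\langle J',\delta_n\rangle+\tfrac{s^2}2\langle J',w\rangle+o(1).$$

Divide by $s$, let $n\to\infty$, and then let $s\to0$. □

The inclusion $w\in Y$ already links the two controls.

**Corollary 9** *If $p\le2$ and $F$ is stationary, then $|f|^{r-2}f$ belongs to $V$ and has trace $-|b|^{r-2}b$ on $\Gamma_2$.*

## 4 A maximum principle and integrability of optimal controls

In this section $F$ is stationary, and $\gamma=\|g(\cdot,u)\|_\infty$. The hypotheses are invariant under $(u,F)\mapsto(-u,-F)$ with the corresponding reflection of the data. It is therefore enough to estimate $w^+$.

We do not yet have an adjoint equation. The next lemma is a substitute for testing it with nonlinear functions of $w$.

**Lemma 10** *Let $\omega$ be a bounded function. Let $T(y,s)$ be of class $C^1$ for $y\in\mathbb R$ and $s$ in an open interval containing the closure of the range of $\omega$. Assume that $T=0$ for $y\le0$, that $0\le T_y\le C$, and that one of the following holds:*

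(a) *$\omega=u$ and $|T_s|\le C$;*

(b) *$\omega\in C_c^\infty(\Omega)$, $|T_s|\le C|y|$, $\kappa_0=0$ and $r\le p'$.*

*Then there exist $F_n\to F$ in $X^*$ and $w_n\in V\cap L^\infty(\Omega)$, with $w_n\to w$ in $X$, having the following properties. Put*

$$u_n=S(F_n),\qquad\sigma_n=a(x,\nabla u_n),\qquad\rho_n=|\nabla u|+|\nabla u_n|,\qquad T_n=T(w_n,\omega).$$

*Let $M_n=M(x,\nabla u,\nabla u_n)$, with $M_n=I$ where $\rho_n=0$, and write $|\eta|_n^2=M_n\eta\cdot\eta$. Then $\int_\Omega|\nabla w_n|_n^2\,dx$ is bounded, and*

$$\limsup_{n\to\infty}\Big[\int_\Omega M_n\nabla w_n\cdot\nabla T_n\,dx-\langle J',T_n\rangle\Big]\le\langle J',w\rangle.\tag{4.1}$$

*Moreover, every $\psi\in V$ with $0\le\psi\le Cw_n^+$ for some $C$ satisfies*

$$\int_\Omega\sigma_n\cdot\nabla\psi\,dx\le(F_n-g(\cdot,u_n),\psi)+c_\phi\int_{\Gamma_3}\psi\,d\Gamma.\tag{4.2}$$

***Proof*** Let $\Theta(\cdot,s)$ be the inverse of $y\mapsto y+T(y,s)$. Then $\Theta\in C^1$, $\Theta(0,s)=0$ and $0<c\le\Theta_y\le1$. Put $y=w+T(w,\omega)$, and let $(\delta_n,\pi_n)$ be the resolvent pair of $(y,n,t_n)$. By stationarity and (3.4), we can choose $t_n$ so small that

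$$(\pi_n,w)\le\langle J',\delta_n\rangle+1/n,\qquad t_n\|\pi_n\|_{X^*}\le1/n.$$

Set $F_n=F+t_n\pi_n$ and $w_n=\Theta(\delta_n,\omega)$. Then $\delta_n=w_n+T_n$, and $u_n=u+t_n\delta_n\to u$ in $V$ by Lemma 4.

Pointwise, $w_n$ lies between $0$ and $\delta_n$. So $u+t_nw_n$ and $u_n-t_nw_n$ lie between $u$ and $u_n$, belong to $K$, and have sum $u+u_n$. Use them in (2.3) for $u$ and $u_n$, respectively, and add. Monotonicity of $g$ and convexity of $\phi$ give
$$\int_\Omega M_n\nabla\delta_n\cdot\nabla w_n\,dx\le(\pi_n,w_n).$$
Since $w=\Theta(y,\omega)$, we also have $(\pi_n,w-w_n)\ge cn\|y-\delta_n\|_X^{r'}$. Therefore

$$\int_\Omega M_n\nabla\delta_n\cdot\nabla w_n\,dx+cn\|y-\delta_n\|_X^{r'}\le\langle J',\delta_n\rangle+1/n.\tag{4.3}$$

Now $\nabla\delta_n=(1+T_y)\nabla w_n+T_s\nabla\omega$, and $\int T_s^2|\nabla\omega|_n^2$ is bounded. Indeed, in case (a) it is at most $C\int\rho_n\vartheta(\rho_n)$. In case (b) it is at most $C\int w_n^2(1+\rho_n)^{p-2}$, and $w_n$ is bounded in $L^p(\Omega)$ by (3.4).

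With $E_n=\int|\nabla w_n|_n^2$, the integral in (4.3) is thus at least $E_n/2-C$. If $p\le2$, then $|\eta|^p\le C|\eta|_n^2+(1+\rho_n)^p$. So, for every $p$,
$$\|\delta_n\|_Y+\|w_n\|_Y\le C(1+E_n^{1/p}).$$
Hence (4.3) shows that $E_n$ is bounded and that $\delta_n\to y$ in $X$. Consequently $w_n\to w$ in $X$ and weakly in $Y$. Inserting $\delta_n=w_n+T_n$ in (4.3) gives (4.1).

Finally, $w_n^+\le\delta_n^+$, so $u_n-\varepsilon\psi\in K$ for small $\varepsilon>0$. This test function gives (4.2). □

We shall repeatedly use that

$$|\nabla u|_n^2+M_n^{-1}\sigma_n\cdot\sigma_n\le C\rho_n\vartheta(\rho_n),\qquad\rho_n\vartheta(\rho_n)\to2|\nabla u|\vartheta(2|\nabla u|)\ \text{ in }L^1(\Omega).\tag{4.4}$$

**Theorem 11** *Assume that $\Gamma_3=\emptyset$, $\alpha=0$ and $G(x,\tau\xi)=\tau^pG(x,\xi)$ for $\tau>0$. Let $F$ be stationary, let $H>0$ be a bound for $|h|$, and set*
$$\Psi_0(y)=(p-1)\int_0^{y^+}(\tau^{r'-1}-\gamma)^+\,d\tau.$$
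*Then, $m$-almost everywhere,*

$$\Psi_0(w)\le H(\operatorname{ess\,sup}u-u),\qquad\Psi_0(-w)\le H(u-\operatorname{ess\,inf}u).$$

*In particular, $f$ and $b$ are bounded. If $g=0$, then $\frac{p-1}{r'}|F|^r\le H\operatorname{osc}_\Omega u$.*

***Proof*** Write $\bar u=\operatorname{ess\,sup}u$ and fix $\varepsilon\in(0,1)$. Let $\Psi\in C^2(\mathbb R)$ be convex, with $\Psi(0)=0$, with $\Psi'$ and $\Psi''$ bounded, and with $0\le\Psi'\le(1-\varepsilon)\Psi_0'$. Let $\beta\in C^1(\mathbb R)$ be bounded, Lipschitz and nondecreasing, zero on $(-\infty,0]$ and positive elsewhere. Apply Lemma 10(a) with

$$T(y,s)=\Psi'(y)\,\beta\big(\Psi(y)+H(s-\bar u)\big).$$

Put $P_n=\Psi(w_n)+H(u-\bar u)$ and $\psi_n=\beta(P_n)$. Then $0\le\psi_n\le Cw_n^+$, and $\int|\nabla\psi_n|_n^2$ is bounded. Also $\psi_n\to\psi:=\beta(\Psi(w)+H(u-\bar u))$ in $X$. The chain rule gives

$$M_n\nabla w_n\cdot\nabla T_n=\Psi''(w_n)\psi_n|\nabla w_n|_n^2+\beta'(P_n)|\nabla P_n|_n^2-HM_n\nabla u\cdot\nabla\psi_n.\tag{4.5}$$

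The first two terms on the right are nonnegative.

For the last term, let $D_n=M_n\nabla u-(p-1)\sigma_n$. By (4.4), $M_n^{-1}D_n\cdot D_n\le C\rho_n\vartheta(\rho_n)$. On $\{\nabla u=0\}$ this bound tends to zero in measure. On $\{\nabla u\neq0\}$, the left side tends to zero in measure by Euler's identity $\nabla_\xi a(x,\xi)\xi=(p-1)a(x,\xi)$. Vitali's theorem and the Cauchy-Schwarz inequality give $\int D_n\cdot\nabla\psi_n\to0$. Hence, by (4.2),

$$\limsup_{n\to\infty}\int_\Omega M_n\nabla u\cdot\nabla\psi_n\,dx\le(p-1)(F-g(\cdot,u),\psi)\le-(\Psi_0'(w),\psi).$$

In the last step we used that $\psi>0$ forces $\Psi(w)>0$, and hence $\Psi_0'(w)=(p-1)(w^{r'-1}-\gamma)>0$.

Combining this with (4.1) and (4.5), we obtain
$$H(\Psi_0'(w),\psi)\le(h\Psi'(w),\psi)+(h,w).$$
Thus $\varepsilon H(\Psi_0'(w),\psi)\le(h,w)$. Since $\beta$ may be multiplied by any positive constant, $\psi=0$. This means that $\Psi(w)\le H(\bar u-u)$. Let $\varepsilon\to0$ and $\Psi\to\Psi_0$ pointwise. The last assertion follows from $|w|^{r'}=|F|^r$. □

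***Example 12*** Let $\Omega$ be the unit ball, with $\Gamma_1=\Gamma$, $p=r=2$, $a(\xi)=\xi$, $g=0$, $\alpha=0$, $\ell(x,s)=s$ and $u^*=-u_*=1$. Without obstacles, the optimal control is $f=-(1-|x|^2)/(2N)$, and its state satisfies
$$\operatorname{osc}u=-u(0)=\frac{N+4}{8N^2(N+2)}<1.$$
By (5.1) below, every control $\tilde f$ satisfies $|\Delta S(\tilde f)|\le|\tilde f|$. So $f$ also solves Problem 5. The ratio of the two sides of (1.4) is $(N+2)/(N+4)$, which tends to $1$ as $N\to\infty$.

Without homogeneity, we replace Euler's identity by a Hardy inequality on the set where $w$ is large. Its proof uses a test function of Picone type.

**Lemma 13** *There are constants $y_0\ge1$ and $C_0$ with the following property. Take any sequences given by Lemma 10. Let $\chi\ge0$ be bounded, Lipschitz and zero on $(-\infty,y_0]$. Let $0\le\zeta\in C_c^\infty(\Omega)$; if $\Gamma_3=\emptyset$ or $\kappa_0>0$, we also allow $\zeta\equiv1$. Then $v=\zeta\chi(w)$ and $v_n=\zeta\chi(w_n)$ satisfy*

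$$\int|w|^{r'-1}v^2\,dm+\int_\Omega|\nabla u|^pv^2\,dx\le C_0\limsup_{n\to\infty}\int_\Omega|\nabla v_n|_n^2\,dx.$$

***Proof*** Use $\psi_n=v_n^2/(2U-u)$ in (4.2). By Young's inequality and (4.4),

$$\sigma_n\cdot\nabla\psi_n\ge\frac{v_n^2}{(2U-u)^2}\big(\sigma_n\cdot\nabla u-\varepsilon\rho_n\vartheta(\rho_n)\big)-C_\varepsilon|\nabla v_n|_n^2.$$

For a fixed small $\varepsilon$, the bracket converges in $L^1$ to a function bounded below by $c|\nabla u|^p$. The functions $v_n$ are uniformly bounded and converge to $v$ in $m$-measure. If $y_0^{r'-1}\ge2\gamma$, then

$$\lim_{n\to\infty}(F_n-g(\cdot,u_n),\psi_n)\le-\frac1{6U}\int|w|^{r'-1}v^2\,dm.$$

This proves the claim when the boundary term in (4.2) vanishes.

Otherwise $\kappa_0>0$. The $W^{1,1}$ trace inequality and (2.2) give

$$c_\phi\int_{\Gamma_3}\psi_n\,d\Gamma\le C\int_\Omega(v_n^2+v_n|\nabla v_n|)\,dx\le\int_\Omega|\nabla v_n|_n^2\,dx+C\int_\Omega(1+\rho_n)v_n^2\,dx.$$

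For any $\varepsilon'>0$, the limit of the last term is at most $\int_\Omega(\varepsilon'|\nabla u|^p+C_{\varepsilon'})v^2\,dx$. It is absorbed by choosing first $\varepsilon'$ small and then $y_0$ large. □

**Theorem 14** *Let $F$ be stationary.*

(i) *If $\Gamma_3=\emptyset$ or $\kappa_0>0$, then $\exp(c|F|^{r-1})\in L^1(m)$ for some $c>0$.*

(ii) *If $\kappa_0=0$ and $r\le p'$, then $f\in L^s_{\rm loc}(\Omega)$ for every $s<\infty$.*

***Proof*** (i) Let $\theta\in C^1(\mathbb R)$ be bounded and zero on $(-\infty,y_0]$, with $0\le\theta'\le1$. For $0<c\le1$, put $\chi=\exp(c\theta)-1$ and $T(y)=\int_0^y(\chi')^2$. Then $\chi'\le c(1+\chi)$ and $T\le c(1+\chi)^2$.

Apply Lemma 10(a). We have $M_n\nabla w_n\cdot\nabla T_n=|\nabla\chi(w_n)|_n^2$. If $\alpha>0$, then $p\le2$ and $M_n^{-1}\le C(1+\rho_n)^{2-p}I$. So in all cases

$$\langle J',T_n\rangle\le(h,T_n)+\frac12\int_\Omega|\nabla\chi(w_n)|_n^2\,dx+C\int_\Omega(1+\rho_n)^p\chi'(w_n)^2\,dx.$$

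Let $d\tilde m=dm+|\nabla u|^p\,dx$, a finite measure. By (4.1) and Lemma 13 with $\zeta\equiv1$,

$$\int\chi(w)^2\,d\tilde m\le C+Cc\int(1+\chi(w))^2\,d\tilde m,$$

where $C$ does not depend on $c$ or $\theta$. For small $c$, the left side is therefore bounded independently of $\theta$. Let $\theta(y)\to(y-y_0)^+$ and use Fatou's lemma.

(ii) Here $p>2$ and $\alpha=0$. Fix a smooth convex $\theta\ge0$ which vanishes on $(-\infty,y_0]$ and has slope $1$ at large arguments. Put $W=\theta(w)$. For $j\ge1$, let $\chi$ equal $\theta^j$ up to a level $R$ and continue it by its tangent line. By convexity, $T_0(y):=\int_0^y(\chi')^2\le\chi(y)\chi'(y)$.

Apply Lemma 10(b) with $\omega=\zeta\ge0$ and $T(y,s)=s^2T_0(y)$. Then

$$M_n\nabla w_n\cdot\nabla T_n\ge\tfrac12\zeta^2|\nabla\chi(w_n)|_n^2-C\chi(w_n)^2(1+\rho_n)^{p-2}|\nabla\zeta|^2.$$

The last term converges in $L^1$, because $w_n$ and $\rho_n$ converge in $L^p$. Combine this with (4.1) and with Lemma 13 for $\min\{\chi,k\}$. Letting $k\to\infty$ and then $R\to\infty$, we get

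$$\int_\Omega\zeta^2W^{2j}\big(W^{r'-1}+|\nabla u|^p\big)\,dx\le C_{j,\zeta}\Big(1+\int_{\operatorname{supp}\zeta}W^{2j}(1+|\nabla u|)^{p-2}\,dx\Big).$$

The right side is finite for $j=1$. By Young's inequality,
$$W^{2(r'-1)/p}(1+|\nabla u|)^{p-2}\le W^{r'-1}+(1+|\nabla u|)^p.$$
So if the right side is finite for some $j$ and all $\zeta$, it is finite for $j+(r'-1)/p$ and all $\zeta$. Iteration proves the claim. □

## 5 Strong stationarity

Write $\mathcal Av=-\operatorname{div}a(x,\nabla v)$. We add the following conditions, all of which concern the data only.

$\underline{H(1)}$:

(i) $|a(x,\xi)-a(x',\xi)|\le C(1+\vartheta(|\xi|))|x-x'|^{\tau}$ for some $\tau\in(0,1]$;

(ii) $g(x,\cdot)\in C^1$, and $g_s$ is bounded on $\Omega\times[-U,U]$;

(iii) $u_*,u^*\in C^1(\Omega)$, $u_*<u^*$ in $\Omega$, and $\mathcal Au_*,\mathcal Au^*\in L^\varsigma_{\rm loc}(\Omega)$ for some $N<\varsigma<\infty$;

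(iv) $r\le p'$, or $\Gamma_3=\emptyset$, or $\kappa_0>0$.

We use the following case of Lieberman [14, Theorem 1.7]. If a vector field $\tilde a$ satisfies the bounds on $\nabla_\xi a$ in $H(a)$ and condition $H(1)$(i), then bounded weak solutions of $\operatorname{div}\tilde a(x,\nabla v)=0$ have locally Hölder continuous gradients.

**Lemma 15** *Assume $H(1)$ and let $F$ be stationary. Then $\nabla u$ is locally Hölder continuous, and*
$$\lambda:=\mathcal Au+g(\cdot,u)-f\in L^\varsigma_{\rm loc}(\Omega).$$
*The relations (1.1) hold almost everywhere with $Z=\lambda^+$ and $\mu=\lambda^-$.*

***Proof*** We recall the Lewy-Stampacchia argument, compare [19]. Let $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$, and put $\theta_\varepsilon=\min\{(u-u_*)/\varepsilon,1\}$. Testing (2.3) with $u-\varepsilon\zeta\theta_\varepsilon$ gives $\int\sigma\cdot\nabla(\zeta\theta_\varepsilon)\le\int(f-g)\zeta\theta_\varepsilon$. By monotonicity of $a$,

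$$\int_\Omega\sigma\cdot\nabla\big(\zeta(1-\theta_\varepsilon)\big)\,dx\le\int_\Omega(1-\theta_\varepsilon)\big[(\sigma-a(x,\nabla u_*))\cdot\nabla\zeta+\zeta\mathcal Au_*\big]\,dx.$$

Add these inequalities and let $\varepsilon\to0$, using $\nabla u=\nabla u_*$ a.e. on $\{u=u_*\}$. With the symmetric argument, we obtain in distributions

$$-|f-g(\cdot,u)|-|\mathcal Au^*|\le\mathcal Au\le|f-g(\cdot,u)|+|\mathcal Au_*|.\tag{5.1}$$

This holds for every control.

By Theorem 14, $\mathcal Au\in L^\varsigma_{\rm loc}$. Taking the gradient of a Newtonian potential, we may write locally $\mathcal Au=-\operatorname{div}E$ with $E$ Hölder continuous. Lieberman's theorem applies to $\tilde a=a-E$. Finally, (2.3) gives $\lambda\le0$ on the open set $\{u>u_*\}$, and $\lambda\ge0$ on $\{u<u^*\}$. □

Call the operator *regular* if $0<\kappa_0<\infty$ and $G(x,\cdot)\in C^2(\mathbb R^N)$. Put $\Omega_0=\Omega$ in that case, and $\Omega_0=\{x\in\Omega:\nabla u(x)\ne0\}$ otherwise. Let $A_*=\{u=u_*\}$ and $A^*=\{u=u^*\}$ be the contact sets in $\Omega$, and define

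$$B(y,v)=\int_{\Omega_0}\nabla_\xi a(x,\nabla u)\nabla y\cdot\nabla v\,dx+\int_\Omega g_s(x,u)\,yv\,dx.$$

The *critical cone* $\mathcal K$ consists of all $v\in L^1(\Omega)\cap H^1_{\rm loc}(\Omega_0)$ such that

$$v\ge0\ \text{ on }A_*,\qquad v\le0\ \text{ on }A^*,\qquad\lambda v=0\ \text{ a.e. in }\Omega.$$

The two inequalities are required almost everywhere in $\Omega$ and quasi-everywhere (q.e.) in $\Omega_0$. For every $p$, the capacity is that of $H^1$.

**Theorem 16** *Assume $H(1)$. Let $F$ be a local solution of Problem 5, or more generally a stationary control. Then the adjoint state $w=-|F|^{r-2}F$ has the following properties.*

(i) *$w\in\mathcal K$ and $B(w,w)\le\langle J',w\rangle$.*

(ii) *For every $v\in\mathcal K$ with compact support in $\Omega_0$,*
$$B(w,v)\le\langle J',v\rangle.\tag{5.2}$$

(iii) *Let $v\in V$ vanish on $\Gamma_3$, with $u+tv\in K$ for some $t>0$ and $\int_\Omega\sigma\cdot\nabla v\,dx=(F-g(\cdot,u),v)$. If the operator is degenerate or regular, then (5.2) holds. If $\kappa$ is nonincreasing, then (5.2) holds provided that $\nabla v=0$ a.e. outside $\Omega_0$ and $B(v,v)<\infty$.*

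*In particular, for degenerate operators,*

$$-\operatorname{div}\big(\mathbf 1_{\Omega_0}\nabla_\xi a(x,\nabla u)\nabla w\big)+g_s(x,u)w=h\quad\text{in }\mathcal D'\big(\Omega\setminus(A_*\cup A^*)\big).$$

The proof combines Theorem 8 with the following lower bound.

**Lemma 17** *In the setting of Theorem 16, let $t_n\to0^+$ and $y_n\to y$ in $X$, with $Q_{t_n}(y_n)$ bounded. Then $y\in\mathcal K$ and $\liminf Q_{t_n}(y_n)\ge\frac12B(y,y)$.*

***Proof*** Fix open sets $\Omega''\Subset\Omega'\Subset\Omega_0$, and put $\bar p=\min\{p,2\}$ and $M=\nabla_\xi a(x,\nabla u)$. By (3.2), on $\Omega'$ we have

$$\Phi_t(x,\eta)\ge\frac{c|\eta|^2}{(1+t|\eta|)^{2-\bar p}},\qquad\Phi_t(x,\eta)\le C_R|\eta|^2\ \text{ if }t|\eta|\le R.\tag{5.3}$$

*The lower bound.* By (5.3), $\nabla y_n\rightharpoonup\nabla y$ in $L^{\bar p}(\Omega')$. For a bounded field $\eta$, we have $\Phi_t(x,\eta)\to\frac12M\eta\cdot\eta$ and $\nabla_\eta\Phi_t(x,\eta)\to M\eta$, pointwise and boundedly on $\Omega'$. Convexity of $\Phi_t$ gives

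$$\liminf_{n\to\infty}\int_{\Omega'}\Phi_{t_n}(x,\nabla y_n)\,dx\ge\int_{\Omega'}\big(M\eta\cdot\nabla y-\tfrac12M\eta\cdot\eta\big)\,dx.$$

Take $\eta=\mathbf 1_{\{|\nabla y|\le k\}}\nabla y$, let $k\to\infty$, and exhaust $\Omega_0$. Fatou's lemma handles the second term of (3.1). This proves the lower bound and shows that $y\in H^1_{\rm loc}(\Omega_0)$.

*Almost everywhere conditions.* Since $u+t_ny_n\in K$, the functions $y_n$ have the required signs a.e. on the contact sets, and $\lambda y_n\ge0$. For $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$,

$$C\ge R_{t_n}(y_n)=R_{t_n}\big((1-\zeta)y_n\big)+\frac1{t_n}\int_\Omega\zeta\lambda y_n\,dx\ge\frac1{t_n}\int_\Omega\zeta\lambda y_n\,dx.$$

Fatou's lemma gives $\lambda y=0$.

*Quasi-everywhere conditions.* Let $\varrho_t$ be a standard even mollifier of radius $t$, and put $\tilde y_n=\min\{y_n^-,1\}*\varrho_{t_n}$. The function $s\mapsto s^2/(1+ts)$ is convex and increasing for $s\ge0$. So (5.3) and Jensen's inequality give, for large $n$,

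$$\int_{\Omega''}\frac{|\nabla\tilde y_n|^2}{1+t_n|\nabla\tilde y_n|}\,dx\le C.$$

Since $t_n|\nabla\tilde y_n|\le C$, it follows that $\tilde y_n\rightharpoonup\min\{y^-,1\}$ in $H^1(\Omega'')$.

On the other hand, $y_n^-\le(u-u_*)/t_n$, and the $C^1$ function $u-u_*$ vanishes together with its gradient on $A_*$. Hence $\tilde y_n\to0$ uniformly on $A_*\cap\Omega''$. By Mazur's lemma, $y^-=0$ q.e. on this set. The argument for $A^*$ is symmetric. □

***Proof of Theorem 16*** Assertion (i) follows from Lemma 7, Theorem 8 with $v_n=0$, and Lemma 17.

Call $v$ *recoverable* if there are $t_n\to0^+$ and $v_n\to v$ in $Y$ with $Q_{t_n}(v_n)\to\frac12B(v,v)<\infty$. For such $v$, Theorem 8 and Lemma 17 give

$$\tfrac12B(v+w,v+w)-\tfrac12B(v,v)\le\langle J',v\rangle+\tfrac12\langle J',w\rangle.$$

Hence $B(w,v)\le\langle J',v\rangle+\frac12\langle J',w\rangle$. By the scaling of $Q_t$, the function $sv$ is also recoverable for each $s>0$. Replacing $v$ by $sv$ and letting $s\to\infty$ proves (5.2) for every recoverable $v$.

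(ii) Both $v^+$ and $-v^-$ belong to $\mathcal K$, so by linearity and symmetry we may assume $v\ge0$. Choose an open $\Omega'\Subset\Omega_0$ containing its support. Since $v=0$ q.e. on $A^*$, we have $v\in H_0^1(\Omega'\setminus A^*)$, see [13, Theorem 4.5]. Take $0\le\zeta_j\in C_c^\infty(\Omega'\setminus A^*)$ with $\zeta_j\to v$ in $H^1$. Then $\min\{v,\zeta_j\}\to v$ in $H^1$, and both sides of (5.2) are continuous on $H_0^1(\Omega')$. This is the truncation used in [15]. We may thus assume that $v\ge0$ is bounded, has compact support in $\Omega'\setminus A^*$, and satisfies $\lambda v=0$.

Put $v_t=v*\varrho_t$. For small $t$ we have $u+tv_t\in K$ and $t|\nabla v_t|\le C$. Also $v_t\to v$ in $H^1$ and in $Y$. By (5.3) and Vitali's theorem, the sum of the first two terms of (3.1) tends to $\frac12B(v,v)$.

Since the mollifier is even, $\|v_t-v\|_{L^2}=o(t)$. Indeed, this is clear for smooth $v$, and it extends by density because $\|v_t-v\|_{L^2}\le t\|\nabla v\|_{L^2}$. As $\lambda\in L^2_{\rm loc}$,

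$$R_t(v_t)=\frac1t\int_\Omega\lambda(v_t-v)\,dx\to0.$$

So $v$ is recoverable.

(iii) Here $v$ is bounded and $R_t(v)=0$ for small $t$. If $\kappa_0<\infty$, then $\Phi_t(x,\nabla v)\le C(1+|\nabla u|+|\nabla v|)^p$. If $\kappa$ is nonincreasing, then $\Phi_t(x,\nabla v)\le C\kappa(|\nabla u|)|\nabla v|^2$ on $\Omega_0$. In each of the stated cases, $\Phi_t(x,\nabla v)\to0$ a.e. outside $\Omega_0$. Dominated convergence gives $Q_t(v)\to\frac12B(v,v)$, so $v$ is recoverable.

The adjoint equation follows by applying (iii) to $\pm v$ with $v\in C_c^\infty(\Omega\setminus(A_*\cup A^*))$. □

***Remark 18*** Assertions (i) and (ii) place $w$ in the critical cone and the multiplier $J'-B(w,\cdot)$ in its dual, locally in $\Omega_0$. For the Laplacian, these are the interior conditions of Mignot-Puel [16]. Assertion (iii) extends the multiplier condition to directions which reach the critical set and the controlled boundary.

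Three questions are not settled here: gradient tracking for $p>2$, boundedness of optimal controls for nonhomogeneous operators, and whether the system of Theorem 16 conversely implies stationarity. The condition which we have shown to be equivalent to stationarity is that of Theorem 8.
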